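# Embedding the Earth-Mover Distance by reordering the points

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line, sorting turns the Earth-Mover Distance (EMD) between two $s$-point multisets into the $\ell_1$ distance between two lists. We show that in every fixed dimension $d$, reordering the points still suffices, up to a logarithmic factor. We construct a random rule that lists the points of any $s$-point multiset in $\mathbb R^d$, looking at that multiset only. For each pair of multisets, matching the two lists position by position has expected cost $O(\log s)$ times their EMD. On the grid $[\Delta]^d$ the factor is $O(\log\min\{s,\Delta\})$. Thus the guarantee of the Indyk–Thaper embedding can be obtained with exactly $ds$ coordinates, in place of about $\Delta^d$.

Lower bounds show where the improvement ends. For fixed $d\ge2$, the distortion of our rule is optimal among ordering rules, up to a constant factor. For fixed $d$ and $s$, using fewer than $ds$ coordinates forces distortion polynomial in $\Delta$.

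## 1 Introduction

A common way to search a collection of images is to represent each image by a multiset of $s$ points in a feature space $[\Delta]^d=\{1,\dots,\Delta\}^d$, and to compare images by the cost of a minimum matching, the Earth-Mover Distance. Indyk and Thaper [IT03], building on [Cha02], made this search fast by mapping the multisets to vectors in $\ell_1$. Two questions govern the cost of this approach:

- How much does the map distort distances?
- How many coordinates does it need?

The map of [IT03] is a concatenation of weighted histograms over randomly shifted grids. After scaling, it never contracts a distance, and for fixed $d$ it expands each distance by $O(\log\Delta)$ in expectation. Its distortion is now well understood. Following Naor and Schechtman [NS07], Gartland and Ostrovskii [GO26] proved that embeddings into $L_1$ need distortion $\Omega(\log\Delta)$ for distributions on the planar grid, and $\Omega(\log s)$ for planar $s$-point sets. See [GORY26] for larger $d$.

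The second question leaves much more room. An image is described by $ds$ numbers, but its histograms have about $\Delta^d$ coordinates, of which up to $O(s\log\Delta)$ are nonzero. This is why [IT03] had to adapt their search structure to long sparse vectors. Composing their map with the expander embedding of sparse vectors [BGI+08] lowers the dimension to $O(s\log^2\Delta)$, which still grows with the resolution.

In this paper we show that the vector can be the image itself, with its points listed in a suitable random order. For fixed $d$, our rule has the same two guarantees as the map of [IT03], with expected expansion $O(\log\min\{s,\Delta\})$ and exactly $ds$ coordinates. The bound $O(\log s)$ holds on all of $\mathbb R^d$ (Theorem 1). By [GO26], for fixed $d\geq 2$ no embedding into $L_1$, in any number of coordinates, improves on $\log s$ by more than a constant factor. For the Euclidean norm we also obtain $O(\log^4s)$ with no dependence on $d$ (Corollary 1).

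An ordering gives more than an estimate of the distance. Two parties who share random bits, and who each order their own multiset, have agreed on an approximately optimal matching without communicating.

We complement the construction with lower bounds for $d\ge2$.

- Every random ordering rule has distortion $\Omega(\log\min\{s,\Delta\})$, even on a family of at most $s$ multisets that is isometric to a planar grid (Theorem 2).
- For fixed $d$ and $s$, dimension below $ds$ forces distortion polynomial in $\Delta$. Additive maps, which include all histograms and their linear sketches, need dimension $\Omega(s\log(\Delta^d/s)/\log 2D)$ for distortion $D$ when $\Delta^d\ge100s$ (Theorem 3).
- Deterministic ordering rules have distortion $\Omega(\Delta)$. Sorting along a random space-filling curve, or by any other key chosen independently of the input, has distortion $\Omega(s^{1-1/d}/d)$ when $s=\Delta^d$ (Theorem 4).

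**Our techniques.** Call the positions in the list *slots*. We split the multiset into parts whose diameter is smaller by a factor $B$, give each part as many slots as it has points, and recurse. The difficulty is that changes cascade. A part that gains one point and one slot may reassign several slots among its own parts, and each of these does the same. If slots are handed out in numerical order, one change can cause about $B^d$ changes at the next level, while distances shrink only by $B$. Two ingredients deal with this and with the number of levels.

1. We give a rule for dividing slots among $t$ parts in which one insertion reassigns $O(\log t)$ slots in expectation, however many slots there are. Since $t$ is polynomial in $B$, the cascade dies out when $B$ is a large constant.
2. We give a splitting rule that never cuts a tight cluster holding most of the points. A moving point then pays at a given scale only in proportion to the fraction of its part that is far away. These fractions sum to $O(\log s)$, by a telescoping argument in the style of [FRT04].

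**Orderings and couplings.** The closest earlier result is for the uniform metric. Berger, Kuszmaul, Polak, Tidor and Wein [BKP+22] assign $s$ memoryless workers to a multiset of tasks so that changing one task moves $O(\log s)$ workers in expectation, or polylogarithmically many in the worst case. They use this to embed sparse vectors into short strings. Our greedy rule in Section 3.1 is a two-sided version of their random-permutation algorithm.

For geometric costs, a fractional version of our problem is known. One can couple all distributions on $[\Delta]^d$ so that each pair is within $O(\log\Delta)$ of its optimal coupling, for fixed $d$ [KT99, Cha02, LA19]. Such a coupling produces one random point of each multiset, whereas an ordering must produce every point exactly once.

Orderings used in practice include Hilbert-curve sorting (see [SFHD26]) and optimal transport from a reference set. For the continuous version of the latter, Hölder estimates are known [LM26]. We know of no earlier ordering rule with logarithmic distortion, even in the plane.

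## 2 The embedding

Throughout, $d,s\ge2$, and $\|\cdot\|$ is the Manhattan or the Euclidean norm on $\mathbb R^d$. Sizes, sums and symmetric differences of multisets count multiplicity. For lists $x,y\in(\mathbb R^d)^s$ let
$$\operatorname{cost}(x,y)=\sum_{i=1}^s\|x_i-y_i\|.$$
Then $\mathrm{EMD}(P,Q)$ is the least cost between a listing of $P$ and a listing of $Q$.

An *ordering rule* is a random map $f$ that sends each $s$-point multiset to a listing of it. Always $\operatorname{cost}(f(P),f(Q))\ge\mathrm{EMD}(P,Q)$. The rule has *distortion* $D$ if, for every fixed pair $P,Q$,
$$\mathbb E\operatorname{cost}(f(P),f(Q))\le D\cdot\mathrm{EMD}(P,Q).$$
For the Manhattan norm, the cost is the $\ell_1$ distance in $\mathbb R^{ds}$. For the Euclidean norm it is within a factor $\sqrt d$ of that distance.

**Theorem 1** *Let $\lambda=\min\{\ln 2s,\ d\ln 2d\}$. There is an ordering rule on the $s$-point multisets in $\mathbb R^d$ such that for all $P\ne Q$,
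$$\mathbb E\operatorname{cost}(f(P),f(Q))\le C\,d\lambda^2\,\bigl(1+\ln\min\{s,\Phi\}\bigr)\,\mathrm{EMD}(P,Q).$$
Here $C$ is an absolute constant, and $\Phi$ is the ratio of the largest to the smallest nonzero distance in $P\cup Q$.*

On $[\Delta]^d$ we have $\Phi\le d\Delta$.

### 2.1 The construction

A *request* is a pair $(W,a)$ with $W\subseteq[s]$, $a\in\mathbb Z_{\ge0}^t$ and $\sum_ja_j=|W|$. An *assignment* for it is a map $[s]\to[t]\cup\{\bot\}$ that equals $\bot$ outside $W$ and gives label $j$ to exactly $a_j$ slots. Write $H$ for Hamming distance. The following lemma is proved in Section 3.

**Lemma 1** *Let $t\ge2$ and $K=24+4\ln\min\{s,16t^9\}$. There is a random map $\sigma$ giving an assignment for every request, such that for every request $(W,a)$, every $i\in[s]\setminus W$ and every $j\in[t]$,
$$\mathbb E\,H\bigl(\sigma(W,a),\sigma(W+i,a+e_j)\bigr)\le K.$$*

**Parameters.** For an integer $B\geq2$ put $M=dB+2$ and $t=M^d+1$, and let $K$ be as in Lemma 1. We take the least $B$ with
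$$B\ge78K.$$
If $B=\lceil C_0\lambda\rceil$ with $C_0\ge2$, then $K=O(\min\{\ln 2s,\ d\ln(dB)\})=O(\lambda\ln C_0)$. So a large absolute constant $C_0$ satisfies the condition, and both $B$ and $K$ are $O(\lambda)$.

For each *level* $h\in\mathbb Z$ let $r_h=B^h$. When $h$ is understood we write $u=r_{h-1}$. Level $h$ uses three random objects, independent of each other and of all other levels:

- a uniformly shifted cubic grid whose cells have diameter $u$;
- a threshold $\theta_h$, uniform in $[1/6,1/3]$;
- a copy $\sigma_h$ of the map in Lemma 1.

The grid has side $u/d$ or $u/\sqrt d$, according to the norm. In both cases it separates $x$ from $y$ with probability at most $d\|x-y\|/u$.

**Splitting.** Let $A$ be a nonempty multiset of diameter at most $r_h$. The *score* of a point $x$ is
$$\gamma_A(x)=\frac1{|A|}\sum_{y\in A}\min\{1,\|x-y\|/u\}.$$
A point $x\in A$ gets the label *core* if $\gamma_A(x)<\theta_h$. Otherwise its label is the index of its grid cell, reduced modulo $M$ in each coordinate. There are $t$ labels, and $A_j$ denotes the part of $A$ with label $j$.

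Two points at distance at most $r_h$ have cell indices differing by at most $dB+1<M$ in each coordinate. So if they have the same grid label, they lie in the same cell. Also, by the triangle inequality,
$$\min\{1,\|x-y\|/u\}\le\gamma_A(x)+\gamma_A(y).\tag{1}$$
For two core points the right side is below $2/3$. Hence every $A_j$ has diameter at most $r_{h-1}$.

**Recursion.** Let $W\subseteq[s]$, $|W|=|A|$ and $\operatorname{diam}A\le r_h$. We define a map $F_h(W,A):[s]\to\mathbb R^d\cup\{\bot\}$ that lists $A$ on the slots of $W$ and equals $\bot$ elsewhere. If $A$ has at most one distinct point, there is only one such map. Otherwise:

1. Split $A$ into the parts $A_j$, and put $a_j=|A_j|$.
2. Let $W_j$ be the set of slots to which $\sigma_h(W,a)$ gives label $j$.
3. Fill the slots of $W_j$ according to $F_{h-1}(W_j,A_j)$.

The recursion ends because $r_h\to0$ as $h\to-\infty$. These three steps also describe $F_h$ correctly when $A$ consists of copies of one point.

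If $\operatorname{diam}P<r_{h-1}/6$, all of $P$ is in the core, so $F_h([s],P)=F_{h-1}([s],P)$. We define $f(P)$ to be the common value of $F_h([s],P)$ for all large $h$.

### 2.2 The distortion

We compare the computations on two nearby multisets. The first step is to check that parts with the same label stay close.

**Lemma 2** *Let $A$ be nonempty. Let $A'=A+p$, or let $A'=A-p+q$ with $p\in A$ and $\|p-q\|\le u/24$. If $\operatorname{diam}(A\cup A')\le r_h$, then $\operatorname{diam}(A_j\cup A'_j)\le u$ for every label $j$.*

**Proof:** For a grid label, both parts lie in one cell. For the core, it remains to consider a core point $x$ of $A$ and a core point $y$ of $A'$. In the first case $\gamma_A(y)\le2\gamma_{A'}(y)$, and in the second $\gamma_A(y)\le\gamma_{A'}(y)+1/24$. Either way $\gamma_A(x)+\gamma_A(y)<1$, and (1) applies. ∎

Give $\mathbb R^d\cup\{\bot\}$ the metric in which points $x,y$ are at distance $\min\{r_h,\|x-y\|\}$ and $\bot$ is at distance $r_h$ from every point. Summing over the slots gives a metric $\rho_h$ on maps $[s]\to\mathbb R^d\cup\{\bot\}$. Define the *insertion cost*
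$$I_h=\sup\ \mathbb E\,\rho_h\bigl(F_h(W,A),F_h(W+i,A+p)\bigr),$$
where the supremum is over $|W|=|A|$, $i\in[s]\setminus W$ and $\operatorname{diam}(A+p)\le r_h$. Trivially $I_h\le sr_h$.

For any two inputs of $F_h$ we have
$$\mathbb E\,\rho_h\bigl(F_h(W,A),F_h(W',A')\bigr)\le I_h\max\{|W\triangle W'|,|A\triangle A'|\}.\tag{2}$$
To see this, choose $W^*\subseteq W\cap W'$ and $A^*\subseteq A\cap A'$, both of size $\min\{|W\cap W'|,|A\cap A'|\}$. Go from $(W,A)$ down to $(W^*,A^*)$ and up to $(W',A')$, one slot and one point at a time. The number of steps is the maximum in (2), and every intermediate multiset is contained in $A$ or in $A'$. The same argument applied to Lemma 1 gives
$$\mathbb E\,H\bigl(\sigma(W,a),\sigma(W',a')\bigr)\le K\max\{|W\triangle W'|,\|a-a'\|_1\}.\tag{3}$$

The next lemma controls the cascade.

**Lemma 3** *For every $h$ we have $I_h\le26Kr_h$. Moreover, let $A\ne A'$ be as in Lemma 2, and let $W,W'$ be slot sets of sizes $|A|,|A'|$ with $|W\triangle W'|\le1$. Fix the grid and the threshold of level $h$, and put $Y=\sum_j|A_j\triangle A'_j|$. Then, over the remaining randomness,
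$$\mathbb E\,\rho_h\bigl(F_h(W,A),F_h(W',A')\bigr)\le2KYr_h.$$*

**Proof:** Start in the setting of the second statement. Let $X$ be the Hamming distance between the two assignments made by $\sigma_h$. Since $Y\ge1$ and $\|a-a'\|_1\le Y$, inequality (3) gives $\mathbb EX\le KY$.

A slot whose label changes contributes at most $r_h$ to $\rho_h$. A slot with label $j$ in both assignments holds two points at distance at most $r_{h-1}$, by Lemma 2. Therefore
$$\rho_h\bigl(F_h(W,A),F_h(W',A')\bigr)\le Xr_h+\sum_j\rho_{h-1}\bigl(F_{h-1}(W_j,A_j),F_{h-1}(W'_j,A'_j)\bigr).$$
We have $\sum_j|W_j\triangle W'_j|\le2X$. The lower levels are independent of level $h$, so we can condition on $\sigma_h$ and apply (2) to each term. This gives
$$\mathbb E\rho_h\le KYr_h+(2KY+Y)I_{h-1}\le KY(r_h+3I_{h-1}).\tag{4}$$

Now let $A'=A+p$ and $w=|A|\ge1$, and average over the grid and the threshold as well. Each score changes by at most $1/(w+1)$. So each point of $A$ changes its label with probability at most $6/(w+1)$, and $\mathbb EY\le1+2\cdot6=13$. An insertion into the empty multiset costs $r_h$. Hence
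$$\frac{I_h}{r_h}\le13K+\frac{39K}B\cdot\frac{I_{h-1}}{r_{h-1}}\le13K+\frac12\cdot\frac{I_{h-1}}{r_{h-1}}.$$
All these ratios are at most $s$, so iterating gives $I_h\le26Kr_h$. It follows that $3I_{h-1}\le r_h$, and (4) gives the second statement. ∎

Next we show that a short move rarely changes any label.

**Lemma 4** *Let $A'=A-p+q$ be as in Lemma 2, and put $\delta=\|p-q\|$. Let $\varepsilon$ be the fraction of the points of $A$ at distance more than $u/24$ from $p$. Let $N$ be the number of points whose labels in $A$ and $A'$ differ, where the removed copy of $p$ and the added copy of $q$ count as one point. Then
$$\mathbb EN\le84\,d\,\varepsilon\,\delta/u.$$*

**Proof:** Put $w=|A|$. The score of a point of $A-p$ changes by at most $\delta/(uw)$, so its label changes with probability at most $6\delta/(uw)$. For the moving point, $|\gamma_A(p)-\gamma_{A'}(q)|\le\delta/u$, and the grid separates $p$ from $q$ with probability at most $d\delta/u$. Thus $\mathbb EN\le(12+d)\delta/u\le7d\delta/u$. This proves the lemma when $\varepsilon\ge1/12$.

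Suppose $\varepsilon<1/12$. In both $A$ and $A'$, a fraction $1-\varepsilon$ of the points lies within $u/24$ of $p$. Every point of that ball, including $p$ and $q$, therefore has score at most $\varepsilon+1/12<1/6$ in both multisets. Such points are always in the core. Only the other $\varepsilon w$ points can change labels, so $\mathbb EN\le6\varepsilon\delta/u$. ∎

**Proof of Theorem 1:** Transform $P$ into $Q$ by moving one point at a time along an optimal matching. All intermediate multisets are supported in $P\cup Q$. By the triangle inequality it suffices to treat $Q=P-p+q$, with $\delta=\|p-q\|>0$, and to prove the bound with $\delta$ in place of $\mathrm{EMD}(P,Q)$.

Let $h_0$ be the largest level with $r_{h_0-1}<24\delta$. Start both computations at a level $h_1>h_0$ with $\operatorname{diam}(P\cup Q)<r_{h_1-1}/24$. For $h\le h_1$, let $(W^h,A^h)$ be the subproblem at level $h$ that contains $p$ in the computation on $P$. This is well defined because equal points get equal labels. Let $\varepsilon_h$ be the fraction of $A^h$ at distance more than $r_{h-1}/24$ from $p$. The objects $W^h$, $A^h$ and $\varepsilon_h$ depend only on the levels above $h$.

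Examine the levels $h_1,h_1-1,\dots,h_0+1$ in turn. Stop at the first one at which the pair $A^h$, $A^h-p+q$ has $N\ge1$. Suppose we reach level $h$ without stopping. By induction and Lemma 2, the two computations then have the same subproblems at level $h$, except that $(W^h,A^h)$ is replaced by $(W^h,A^h-p+q)$, and $\operatorname{diam}(A^h+q)\le r_h$. Consequently
$$\operatorname{cost}(f(P),f(Q))=\rho_h\bigl(F_h(W^h,A^h),F_h(W^h,A^h-p+q)\bigr).$$

If we stop at level $h$, then $Y\le2N+2\le4N$, and Lemma 3 bounds the conditional expected cost by $8KNr_h$. By Lemma 4, stopping at level $h$ contributes at most $672\,dKB\,\delta\,\mathbb E\varepsilon_h$ to the expected cost. If we never stop, we reach level $h_0$, where (2) bounds the conditional expected cost by $2I_{h_0}\le1248KB\delta$. Altogether,
$$\mathbb E\operatorname{cost}(f(P),f(Q))\le O(dKB)\,\delta\,\Bigl(1+\mathbb E\sum_{h_0<h\le h_1}\varepsilon_h\Bigr).$$

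We bound the sum in two ways. First, $A^{h-2}\subseteq A^h$ contains $p$ and has diameter at most $r_{h-2}\le r_{h-1}/24$. Hence
$$\varepsilon_h\le1-\frac{|A^{h-2}|}{|A^h|}\le\ln\frac{|A^h|}{|A^{h-2}|},$$
and the sum telescopes to at most $2\ln s$. Second, a level $h>h_0$ with $\varepsilon_h>0$ satisfies $24\delta\le r_{h-1}<24\operatorname{diam}P$. There are at most $1+\ln\Phi$ such levels. Since $KB=O(\lambda^2)$, the theorem follows. ∎

**Running time.** Suppose that $d$ is fixed, the points lie in $[\Delta]^d$, and distortion $O(\log\Delta)$ is enough. Then we can omit the core and start at the lowest level with $r_h\ge d\Delta$. Lemmas 2 and 3 still hold, Lemma 4 holds with $\varepsilon$ replaced by 1, and there are $O(\log\Delta)$ levels. For constant $t$, the map of Section 3 takes $O(|W|)$ arithmetic operations. This version therefore takes $O(s\log\Delta)$ operations, as do the histograms of [IT03].

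### 2.3 High dimension

**Corollary 1** *For the Euclidean norm and every $d$, there is an ordering rule on the $s$-point multisets in $\mathbb R^d$ with distortion $O(\log^4s)$. The implied constant is absolute.*

**Proof:** Let $\ell=\lceil\ln(2s^2)\rceil$ and $k=4\ell$. Let $\Pi$ be a $k\times d$ matrix of independent centered Gaussians of variance $1/k$. Order $\Pi P$ by Theorem 1, whose distortion in $\mathbb R^k$ is $D_k=O(\log^4s)$. List $P$ accordingly, breaking ties lexicographically.

Fix $P\ne Q$, and let $Z$ be the maximum of $\|x-y\|/\|\Pi(x-y)\|$ over the at most $2s^2$ pairs of distinct points in $P\cup Q$. Each squared ratio is distributed as $k/\chi^2_k$, whose $\ell$-th moment is
$$\frac{k^\ell}{(k-2)(k-4)\cdots(k-2\ell)}\le2^\ell.$$
Hence $\mathbb EZ^2\le(2s^2\,2^\ell)^{1/\ell}\le2e$.

Let $(p_i,q_i)_{i\le s}$ be an optimal matching. Given $\Pi$, the expected cost is at most $ZD_k\sum_i\|\Pi(p_i-q_i)\|$. By Cauchy–Schwarz, the expectation of this quantity is at most $\sqrt{2e}\,D_k\,\mathrm{EMD}(P,Q)$. ∎

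## 3 Assigning slots

In this section we prove Lemma 1. We use one rule for small requests and another for large ones. Throughout, we compare $(W,a)$ with $(W+i,a+e_j)$, put $w=|W|$, and mark objects of the second request with primes.

### 3.1 The greedy rule

Create a *token* $(l,k)$ for each label $l$ and each $1\le k\le a_l$. Fix a uniformly random order of all possible slot–token pairs, common to all requests. Scan the pairs in this order, and match a pair whenever both ends belong to the request and are still free. Each slot receives the label of its token.

Consider two runs whose inputs differ by one vertex, either a slot or a token, and have at most $w+1$ vertices on each side. The two sides may have different sizes. We claim that the free sets of the two runs are always of the form $U$ and $U-z$, in some order.

This holds at the start. Suppose it holds now. Both runs ignore pairs not contained in $U$. No pair contained in $U$ has been scanned yet, since the run with free set $U$ would have matched it. So the next such pair is uniformly distributed among them. There are two cases.

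- The pair avoids $z$. Both runs match it, and the claim persists.
- The pair is $zy$. Only one run matches it. The free sets become $U-z$ and $U-z-y$, and the claim persists.

The second case has probability $1/k$, where $k$ is the size of the side of $U$ containing $z$. In both cases that side of $U$ loses a vertex, so each combination of a side and a size occurs at most once. The expected number of pairs matched in only one run is therefore at most $2\sum_{k\le w+1}1/k$.

Adding first the new slot and then the new token gives
$$\mathbb EH\le4+4\ln(w+1).\tag{5}$$

### 3.2 The hub rule

For large requests we let one large label, the *hub*, absorb all fluctuations.

We use a standard form of correlated sampling (see [AS19, LA19]). A *race* consists of independent unit exponentials $E_1,\dots,E_t$. Given a nonzero vector $b\ge0$, it picks the label $l$ minimizing $E_l/b_l$. It picks $l$ with probability $b_l/\|b\|_1$. If $b_l,b'_l>0$, the same race picks $l$ for both $b$ and $b'$ with probability
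$$\Bigl(\sum_k\max\{b_k/b_l,\ b'_k/b'_l\}\Bigr)^{-1}\ge\frac{\min\{b_l,b'_l\}}{\sum_k\max\{b_k,b'_k\}}.$$
Summing over $l$ gives
$$\Pr[\text{the two picks differ}]\le\|b-b'\|_1/\|b\|_1.\tag{6}$$

Let $T=8t^9$ and assume $w\ge T$. The rule uses one race to choose the hub and one race for each slot, all independent.

1. Choose the hub $J$ with weights $c_l=\max\{0,\ a_l-w/(2t)\}$.
2. Put $b_l=a_l+w/(2t^2)$ for $l\ne J$, and $b_J=a_J-(t-1)w/(2t^2)$. These weights sum to $w$, and they are positive because $a_J>w/(2t)$.
3. Each slot of $W$ *applies* to the label that its race picks for $b$.
4. Each label $l\ne J$ takes its $a_l$ lowest-numbered applicants. All remaining slots go to $J$.

If some $l\ne J$ has fewer than $a_l$ applicants, the rule *fails* and outputs a fixed valid assignment. By Hoeffding's inequality and $e^{-x}\le2/x^2$, this has probability at most
$$t\,e^{-w/(2t^4)}\le8t^9/w^2\le1/w.$$

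Now compare the two requests. We have $\|c\|_1\ge w/2$ and $\|c-c'\|_1\le3/2$, so by (6) the hubs differ with probability at most $3/w$. The event that the hubs differ or either run fails thus contributes at most $(5/w)(w+1)\le10$ to $\mathbb EH$.

Given equal hubs, $\|b-b'\|_1\le2$. By (6), the number $Z$ of slots of $W$ that change their application has expectation at most 2. The applicant sets then differ by $2Z+1$ insertions and deletions in total. Each of these changes the set of the $a_l$ lowest applicants of a label (all of them, if there are fewer) by at most two elements. Raising one demand changes such a set by at most one element.

Suppose neither run fails. Then every slot of $W$ whose label changes enters or leaves the set taken by some $l\ne J$. Counting the new slot as well, $H\le1+2(2Z+1)+1=4Z+4$. Therefore
$$\mathbb EH\le10+12=22.\tag{7}$$

### 3.3 Combining the rules

**Proof of Lemma 1:** Choose $\tau$ uniformly from $\{T,\dots,2T-1\}$, independently of both rules. Use the greedy rule for requests with at most $\tau$ slots, and the hub rule for the others.

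The two requests use different rules only if $\tau=w$. This contributes at most $(1/T)\cdot2T=2$ to $\mathbb EH$. If both use the greedy rule, then $w+1\le\min\{s,2T\}$ and (5) applies. If both use the hub rule, (7) applies. Hence $\mathbb EH\le24+4\ln\min\{s,2T\}$. ∎

## 4 Lower bounds

In this section all multisets lie in $[\Delta]^d$, with $\Delta\ge2$.

### 4.1 Distortion

Logarithmic lower bounds for general embeddings into $L_1$ are due to [GO26]. For orderings we give a short direct proof. It uses a family on which general embeddings lose nothing under the Manhattan norm.

Let $n=\min\{\Delta,\lfloor\sqrt s\rfloor\}$, and let $G=[n]^2$ lie in a coordinate plane of $[\Delta]^d$. Fix a multiset $R$ of $s-n^2+1$ points of $G$. For $z\in G$ put
$$P_z=G-z+R.$$
Then $\mathrm{EMD}(P_z,P_{z'})=\|z-z'\|$, so the family is isometric to $G$. Complements of single points are a standard hard instance for correlated sampling [BGH+20]. The use of Sobolev-type inequalities for EMD goes back to [NS07].

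**Theorem 2** *Every ordering rule has distortion at least $(\ln n-1)/23$ on the family $\{P_z:z\in G\}$. Consequently, for fixed $d\geq2$, the least distortion of an ordering rule on $s$-point multisets in $[\Delta]^d$ is $\Theta(\log\min\{s,\Delta\})$.*

For an integer $k\ge1$, at most $2k^2$ points $z\in\mathbb Z^2$ satisfy $1+\|z\|_1\le k$. So if $z_1,z_2,\dots$ are distinct points of $G$, listed by increasing Manhattan distance from $c\in G$, then
$$1+\|z_j-c\|_1\ge\sqrt{j/2}.\tag{8}$$
We need a discrete Hardy inequality in which the center may vary.

**Lemma 5** *For all $v:G\to\mathbb R$ and $c:G\to G$,
$$\sum_{z,o\in G}\frac{|v(z)-v(o)|}{1+\|z-c(o)\|_1}\le8n^2\sum_{zz'}|v(z)-v(z')|,$$
where the last sum is over the edges of the grid $G$.*

**Proof:** Both sides are integrals over the level sets of $v$. So we may assume that $v$ is the indicator of a set $S$, and, by complementing, that $|S|\le n^2/2$.

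By (8), for fixed $o$ the sum of $1/(1+\|z-c(o)\|_1)$ over any $k$ points $z$ is at most $\sqrt{8k}$. The terms with $z\in S$ therefore total at most $n^2\sqrt{8|S|}$. The terms with $o\in S$ total at most $|S|\sqrt8\,n\le n^2\sqrt{8|S|}$.

It remains to show that at least $\sqrt{|S|/2}$ edges leave $S$. By symmetry we may assume that $S$ meets at least $\sqrt{|S|}$ rows. If it contains no full row, each of these rows has an edge leaving $S$. Otherwise $S$ meets every column and contains at most $n/2$ full columns. Then at least $n/2\ge\sqrt{|S|/2}$ edges leave it. ∎

**Proof of Theorem 2:** Fix an outcome of the rule, and let $g_i(z)$ be the point in slot $i$ of $f(P_z)$. Put $\psi(y)=\ln(1+\|y\|_1)$. The multiset $P_z$ is obtained from $P_o$ by adding $o$ and removing $z$, and $\psi(0)=0$. Hence
$$\psi(o-z)=\sum_i\bigl[\psi(g_i(z)-z)-\psi(g_i(o)-z)\bigr]\le\sum_i\frac{\|g_i(z)-g_i(o)\|_1}{1+\|z-g_i(o)\|_1},$$
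where the inequality uses concavity of the logarithm.

Sum over $z,o\in G$. By (8), the left side totals at least
$$n^2\sum_{j\le n^2}\tfrac12\ln(j/2)\ge n^4(\ln n-1).$$
On the right, apply Lemma 5 to each coordinate of each $g_i$, with $c=g_i$. We obtain
$$n^4(\ln n-1)\le8n^2\sum_{zz'}\sum_i\|g_i(z)-g_i(z')\|_1\le8\sqrt2\,n^2\sum_{zz'}\operatorname{cost}\bigl(f(P_z),f(P_{z'})\bigr).$$
There are fewer than $2n^2$ edges, and each has expected cost at most the distortion $D$. Thus $D\ge(\ln n-1)/(16\sqrt2)$. The last assertion follows from this, the trivial bound $D\ge1$, and Theorem 1. ∎

### 4.2 Dimension

We now allow any random map $f$ into an $m$-dimensional normed space. As in [IT03], it has distortion $D$ if it never contracts EMD and expands each fixed distance by at most $D$ in expectation. It is *additive* if $f(P)=\sum_{p\in P}\phi(p)$ for some random map $\phi$. The proof below is a packing argument of the kind used for sparse recovery in [DIPW10].

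**Theorem 3** *Let $f$ have distortion $D$ on the $s$-point multisets in $[\Delta]^d$.*

*(a) We have $(\Delta^d/s)^s\le2(5Dds\Delta)^m$. In particular, for fixed $d,s$ and $m<ds$, we have $D=\Omega(\Delta^{1/m})$.*

*(b) If $f$ is additive and $\Delta^d\ge100s$, then $m=\Omega\bigl(s\log(\Delta^d/s)/\log2D\bigr)$.*

**Proof:** Suppose that a family of random vectors is always $\alpha$-separated, and that each has expected norm at most $\beta$. In some outcome, at least half of them have norm at most $2\beta$. Comparing volumes, the family has at most $2(1+4\beta/\alpha)^m$ members.

For (a), apply this to the vectors $f(P)-f(P_0)$, with $P_0$ fixed. There are at least $(\Delta^d/s)^s$ of them, and we can take $\alpha=1$ and $\beta=Dds\Delta$.

For (b), let $k=\lfloor s/2\rfloor$. The grid contains at least $\Delta^d/3$ vertex-disjoint unit edges $x_ey_e$. Form $k$ disjoint groups of $L=\lfloor2\Delta^d/(3s)\rfloor\ge66$ of these edges. For a set $I$ containing one edge from each group, put
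$$v_I=\sum_{e\in I}\bigl(\phi(x_e)-\phi(y_e)\bigr).$$
After padding with common points, $v_I$ is the difference of the images of two multisets at distance $k$. So $\mathbb E\|v_I\|\le Dk$. In the same way, $v_I-v_{I'}$ is the difference of the images of two multisets at distance $|I\triangle I'|\le s$. So $\|v_I-v_{I'}\|\ge|I\triangle I'|$.

A given $I$ differs in at most $k/2$ groups from at most $2^kL^{k/2}$ sets. Choosing greedily, we find at least $(L/4)^{k/2}$ sets with pairwise $|I\triangle I'|\ge k$. Thus $(L/4)^{k/2}\le2(1+4D)^m$, which gives (b). ∎

For fixed $d,s$ and distortion $O(\log\Delta)$, an additive map therefore needs a number of coordinates that tends to infinity with $\Delta$. Theorem 1 uses $ds$.

### 4.3 Simpler ordering rules

Finally, we show that two natural simplifications of our rule fail. Part (a) is a quantitative form of the known obstruction to continuous canonical orderings [DLS24].

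**Theorem 4** *(a) Every deterministic ordering rule has distortion at least $(\Delta-2)/4$.*

*(b) Let $s=\Delta^d$. Every rule that draws a random total order on $[\Delta]^d$, and sorts each multiset by it, has distortion at least $s^{1-1/d}/(4d)$.*

**Proof:** (a) Assume $\Delta\ge3$ and work in a coordinate plane. Let $x^*$ be the reflection of $x$ in the center of $[\Delta]^2$. Consider the multiset consisting of $x$, $x^*$ and $s-2$ copies of $(\lceil\Delta/2\rceil,\lceil\Delta/2\rceil)$. Move $x$ in unit steps along the boundary of the square, from one corner to the opposite one. Consecutive multisets have EMD at most 2.

Suppose each step costs less than $\Delta/2-1$. Then the slot holding $x$ must follow $x$, because all other points are too far away. That slot ends at the opposite corner. But the final multiset equals the initial one, a contradiction.

(b) Let $P$ be the whole grid, and let $Q=P-p+q$ for adjacent $p,q$. The sorted lists differ in $|\operatorname{rank}p-\operatorname{rank}q|$ positions, each of which costs at least 1. So the expected rank difference of adjacent points is at most $D$. By the triangle inequality, it is at most $Dd\Delta$ for any two points. In every total order, the average rank difference over all ordered pairs is $(s^2-1)/(3s)\ge s/4$. Hence $D\ge s/(4d\Delta)$. ∎

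## 5 Conclusions

In a feature space of fixed dimension, the guarantee of the multiscale histograms of [IT03] can be obtained by a random permutation of the input points. The resulting distortion is optimal among ordering rules up to a constant factor. For fixed $s$, the dimension $ds$ cannot be lowered without distortion polynomial in $\Delta$.

Our upper bounds concern multisets of equal size with unit weights, and they hold in expectation for each fixed pair. The constants are large, and we make no claim about practical performance. The dependence on $d$ remains open: in Euclidean spaces of unrestricted dimension, the best distortion of an ordering rule lies between $\Omega(\log s)$ and $O(\log^4s)$.

## References

[AS19] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

[BGH+20] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.

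[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[BKP+22] A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022. arXiv:2008.10709.

[Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[DIPW10] K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[DLS24] N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[FRT04] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

[GO26] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

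[GORY26] C. Gartland, M. Ostrovskii, Y. Rabani and R. Young. $L_1$-distortion of Earth Mover Distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434.

[IT03] P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

[KT99] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *FOCS*, 1999.

[LA19] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for Earth Mover's Distance. arXiv:1908.01388.

[LM26] C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.

[NS07] A. Naor and G. Schechtman. Planar Earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

[SFHD26] Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008.
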